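# Log-Star Fault Overhead for Race-Free Programs in the Parallel Persistent Memory Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of faults in the Parallel Persistent Memory model of Blelloch, Gibbons, Gu, McGuffey and Shun. A computation in this model is divided into *capsules*, and a processor that faults loses its progress on the current capsule. Let a computation have work $W$, depth $D$ and maximum capsule work $C$, and let each memory transfer fault independently with probability at most $f\le 1/(2C)$. Their work-stealing scheduler takes expected time $O(W/P_A+D(P/P_A)\lceil\log_b W\rceil)$, where $b=1/(Cf)$, and $P$ and $P_A$ are the maximum and average numbers of processors.

For race-free computations we improve this bound to
$$O\left(\frac{W}{P_A}+D\,\frac{P}{P_A}\,\log_b^* K\right),\qquad K=\min\{P,\ W/D,\ 2^C\},$$
where $\log_b^*$ is the iterated logarithm to base $b$. Our scheduler tolerates soft and hard faults under the same machine assumptions, namely a yield-to-all instruction and a liveness oracle. It is given $b$, and uses persistent scratch space and $O(1)$ extra blocks of local memory. For computations with races whose capsules are atomically idempotent, we obtain the factor $1+\log_b K$ instead.

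We also prove matching lower bounds on computations of parallelism $\Theta(P)$. The factor $\log_b^*K$ is necessary for every scheduler that does not split capsules. The factor $1+\log_bK$ is necessary if the scheduler also never runs two copies of a capsule at once.

## 1 Introduction

This paper concerns scheduling in the *Parallel Persistent Memory (Parallel-PM) model* of Blelloch, Gibbons, Gu, McGuffey and Shun [4]. The model has $P$ processors with small private ephemeral memories, and one large persistent memory. A fault erases the private state of a processor. After a *soft* fault the processor starts again, and after a *hard* fault it does not. Programs cope with faults by saving their state at the boundaries of *capsules* and rerunning any capsule that is interrupted.

The main theorem of [4] (Theorem 6.2) bounds the time of a fault-tolerant version of the work-stealing scheduler of Arora, Blumofe and Plaxton (ABP) [2]. Consider a computation with work $W$, depth $D$ and maximum capsule work $C$, whose capsules are atomically idempotent. If the fault probability per transfer is at most $f\le 1/(2C)$, then the expected time is
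$$O\left(\frac{W}{P_A}+D\,\frac{P}{P_A}\,\lceil\log_b W\rceil\right),\qquad b=\frac1{Cf}.$$
The logarithm is the number of times that the unluckiest capsule is run. It is the only asymptotic loss relative to the faultless ABP bound, and we ask how much of it is needed. All our upper bounds keep the condition $f\le1/(2C)$ and the machine assumptions of [4], which Section 2 states.

We first give a variant of the scheduler of [4] with a self-contained analysis. For the same class of computations, it reduces the factor $\lceil\log_bW\rceil$ to $1+\log_b K$, where
$$K=\min\{P,\ W/D,\ 2^C\}$$
(Theorem 4.3). In particular, faults have no asymptotic cost when capsules have constant work.

Our main result is that replication does far better. Every race-free computation can be run in expected time
$$O\left(\frac{W}{P_A}+D\,\frac{P}{P_A}\,\log_b^* K\right)$$
(Theorem 5.2). We replace each capsule by a small fork-join program that tries the capsule in stages. Each stage runs several copies in parallel, and a copy that faults is abandoned. The number of copies grows as a tower of exponentials, while the chance of needing another stage falls faster still. This requires persistent scratch space and $O(1)$ extra blocks of ephemeral memory. It also requires knowing $b$; without that knowledge the factor is $O(\log_2^*\min\{P,C\})$. Since the copies buffer their writes, the capsules need not be free of write-after-read conflicts. The result applies to all the algorithms in [4].

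Finally, we show that both factors are optimal in the worst case among schedulers that do not split capsules (Theorem 6.1). For all $P$, all $C$ above a constant, and all $0<f\le1/(2C)$, there are race-free computations with $W=\Theta(PD)$ on which every such scheduler needs expected time $\Omega(D\log_b^*K)$. Without replication it needs $\Omega(D(1+\log_bK))$. Thus such schedulers cannot recover the faultless bound in general.

**Related Work.** The closest work is [4], and we know of no later improvement to its time bound. From it we take the use of compare-and-modify, deque entries that record their thief, the takeover of a dead processor's work, and the buffering of writes. Our potential function and deque ordering lemma come from ABP [2]. Tchiboukdjian, Gast and Trystram [15] also analyze work stealing through the expected decrease of a potential.

Giving unfinished tasks a tower-growing number of attempts is a known technique. It underlies the $O(\log^*n)$-time PRAM algorithms of Matias and Vishkin [14] and of Gil, Matias and Vishkin [9]. Lenzen and Wattenhofer [11] use it for load balancing, including under random message loss. Lower bounds of order $\log^*n$ for load balancing appear in [11] and in MacKenzie [12], and our argument for a single layer of capsules follows the same pattern. We extend these ideas to an unknown dependency graph with tasks of unequal length, run by a scheduler that is itself subject to faults.

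Malewicz [13] and Crutchfield et al. [6] schedule unit jobs that fail at random and may be replicated. They compare against the best schedule for a known graph, whereas we bound time in terms of work and depth. Ben-David et al. [3] make concurrent algorithms persistent with constant delay per step. Costanza et al. [5] and Fohry [8] give recovery mechanisms for fork-join runtimes. Adversarial processor failures are treated in, for example, [7, 10].

## 2 The Persistent Memory Model

**Processors and Faults.** We use the model of [4]. There are $P$ processes, each with an ephemeral memory of $M$ words. They share a sequentially consistent persistent memory, accessed in blocks of $B$ words. The instruction $\mathrm{CAM}(a,u,v)$ atomically changes the word $a$ to $v$ if it equals $u$, and returns nothing. The oracle `isLive` tells whether a process has had a hard fault. A *step* is one transfer, CAM or oracle query, or a fault in its place. Other instructions are free. We assume that persistent memory is large enough, and we do not reclaim it.

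Every step has an independent coin that is *bad* with probability $f$ and *good* otherwise. A good step does not fault. At a bad step an adversary chooses a soft fault, a hard fault, or no fault. It may not kill the last live process. This covers independent faults of probability at most $f$. The adversary sees the entire past, but no future coins or random choices. Since each coin is used once, we may draw the coins in advance and index them in any way that identifies a step before it is taken.

**Time.** As in [2, 4], the adversary also acts as the operating system. In each *round* it selects some live processes and interleaves their steps. Each selected process takes between $1$ and $Q$ steps, for a constant $Q$. The *yield-to-all* instruction restricts the selection. If a process yields in round $i$ and is selected in round $j>i$, then every other process that is still alive must be selected in one of the rounds $i+1,\dots,j$.

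Let $T$ be the number of rounds and $P_A$ the average number of processes selected per round. Then $P_AT$ is at most the total number $S$ of steps. Because $P_A$ may depend on the execution, "expected time $O(X/P_A)$" means $\mathbb E[P_AT]=O(X)$. Our upper bounds all prove $\mathbb E[S]=O(X)$.

**Multithreaded Computations.** A computation is a fixed DAG of capsules, with one root and with in- and out-degrees at most two. The scheduler does not know the DAG. A capsule starts from a *closure* in persistent memory and does not rely on earlier contents of ephemeral memory. It ends by naming zero, one or two successors. Its behavior does not depend on which fresh addresses it is allocated, or on their initial contents.

A join is implemented as in [4]. Each of its two *arrival capsules* applies a CAM to change a join word from unset to its own identifier, and then reads the word. The one that finds the other's identifier names the continuation. Rerunning an arrival capsule does not change its outcome.

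Each execution of capsule $x$ makes at most $c_x\ge1$ transfers. We have $W=\sum_xc_x$ and $C=\max_xc_x$, and $D$ is the largest sum of $c_x$ along a path. A capsule is *atomically idempotent* if its interrupted runs and its final run together act like one atomic run [4]. A computation is *race free* if, apart from the arrivals at join words, no capsule writes a block accessed by a capsule unordered with it in the DAG.

**Iterated Logarithms.** Throughout, $0<f\le1/(2C)$ and $b=1/(Cf)\ge2$. Define
$$t_0=1,\qquad t_{j+1}=b^{t_j},\qquad \log_b^*n=\min\{j\ge1:t_j\ge n\}.$$
We will use
$$t_{j+1}\ge2t_j\qquad\text{and}\qquad t_{j+1}\ge t_j^2.\tag{1}$$
The first holds because each $t_j$ is either $1$ or at least $2$. The second is clear for $j=0$, and otherwise follows from $b^{t_j}\ge b^{2t_{j-1}}$.

## 3 Work Stealing

In this section we bound the running time by the work and depth actually executed, including reruns. We need the bound for programs whose shape depends on the faults, so we give a complete scheduler and analysis.

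### 3.1 The Scheduler Interface

The scheduler sees only capsules and the successors they name. Making each capsule a child of the one that named it gives the *enabling tree*. In this section the tree may depend arbitrarily on the execution so far.

The scheduler keeps $P$ *workers* in persistent memory. Worker $w$ is run by the process `host[w]`, initially process $w$. If the host dies, another process can adopt the worker. The word `guest[p]`, initially $p$, records the last worker that process $p$ tried to adopt.

A worker has a constant-size record containing its *mode*, an index `bot`, and allocation pointers into its own memory pools. To *commit* a new record, the host writes it to the unused one of two buffers and then switches a one-word pointer. Thus the allocations of a capsule take effect together with its completion. A worker is *busy* unless its mode is `idle`. Initially one worker has mode `run(root)` and the others are idle.

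### 3.2 The Deque and the Algorithm

The deque of worker $w$ consists of arrays `job[w]` and `cell[w]` and a word `top[w]`. A cell is `empty`, `full`, or `taken(u)` for a worker $u$. Initially all cells are empty, and `top` and `bot` are zero. Scheduler variables occupy separate blocks. Figure 1 gives the code.

```
process p (also the restart point after a soft fault):
  loop
    if worker p is busy:  make one move of worker p
    else if host[guest[p]] = p and worker guest[p] is busy:
                          make one move of worker guest[p]
    else:                 probe

probe by process p:
  yield;  v <- uniformly random worker
  i <- top[v]
  if cell[v][i] is taken:  CAM(top[v], i, i+1);  i <- i+1
  if cell[v][i] = full:    commit claim(v,i) for worker p
  else:
    h <- host[v]
    if not isLive(h):      guest[p] <- v;  CAM(host[v], h, p)

move of worker w, according to its mode:
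  run(x):     execute capsule x from its start
              if it names no successor:  commit pop
              if it names y:             commit run(y)
              if it names y and z:       commit push(y,z)
  push(y,z):  job[w][bot] <- z
              CAM(cell[w][bot], empty, full)
              commit run(y) with bot+1
  pop:        if bot = 0:  commit idle
              else:
                CAM(cell[w][bot-1], full, empty)
                if cell[w][bot-1] = empty:
                       commit run(job[w][bot-1]) with bot-1
                else:  commit idle
  claim(v,i): CAM(cell[v][i], full, taken(w))
              if cell[v][i] = taken(w):  commit run(job[v][i])
              else:                      commit idle
```
*Figure 1: The scheduler. We count the first line of a probe as one step. The probe starts, and its victim is revealed, when that step completes without a fault.*

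A *run* of $x$ is an execution of the move `run(x)`, ending in a commit or a fault. A capsule with at most one successor *retires* at that commit. A capsule with two successors retires at the successful CAM of the following push. A capsule is *pending* from its parent's retirement until its own. The root is pending initially, and the computation ends when nothing is pending.

A worker *holds* a capsule in the following cases.

- In mode `run(x)` it holds $x$.
- In mode `push(y,z)` it holds the parent of $y$ and $z$ until the CAM succeeds, and then holds $y$.
- In mode `pop` or `claim`, once the CAM has succeeded, it holds the job of that cell.

**Theorem 3.1.** *The following hold under arbitrary delays and faults.*

*(a) Only a worker's host makes its moves, and the host changes only after it dies. A live process hosts at most one busy worker. If there is one, the process makes that worker's moves, and otherwise it probes.*

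*(b) Each cell array consists of taken cells, then full cells, then empty cells. If $\tau$ cells are taken, then `top` is $\tau-1$ or $\tau$. A worker in mode `idle` or `claim` has no full cell.*

*(c) Every pending capsule is in exactly one place: in a full cell, or held by a worker. Once held, it stays with that worker until it retires. Its runs do not overlap, and a further run starts only if the previous one faulted.*

The proof is in Appendix A.

### 3.3 Time Bounds

Fix a constant $k$, and call a capsule *short* if each of its runs takes at most $k$ steps. We choose $k$ so that arrival capsules and the constant-work bookkeeping capsules of Section 5 are short. A non-faulting step of a run is *late* if at least $k$ steps of that run precede it. The *charge* of a capsule is one plus the number of late steps in all its runs. Thus a short capsule has charge one, however often it faults.

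Let $W^*$ be the total charge, and $D^*$ the largest total charge on a path of the enabling tree. Both are random variables.

A capsule *advances* when it makes a late step or retires, so there are at most $W^*$ advances. The *level* $\ell(x)$ of a pending capsule is the total charge of its proper ancestors plus its own late steps so far. Its *weight* is $\phi(x)=4^{-\ell(x)}$. Let $\Phi$ be the total weight of the pending capsules. A late step divides the capsule's weight by four. A retirement replaces the capsule by at most two children, each with a quarter of its weight. Hence $\Phi$ never increases, and an advance of $x$ lowers it by at least $\phi(x)/2$.

The *lead* of a worker is the capsule in its first full cell or, if it has no full cell, the capsule it holds.

**Lemma 3.2.** *The leads have total weight at least $\Phi/3$.*

*Proof.* We claim that levels strictly increase along the full cells of a worker, and that a held capsule has level at least that of the last full cell. A late step, or a retirement with one successor, only raises the held level. A push creates two capsules one level beyond the held capsule, appends one, and holds the other. A pop makes the last capsule the held one. A claim removes a first capsule and gives it to a worker with no full cells. Each of these preserves the claim.

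A worker's total weight is therefore at most $4/3+1<3$ times the weight of its lead. ∎

A pending capsule is *served* if it is held by a worker whose host is alive.

**Lemma 3.3.** *There is a constant $k'$ such that, during any $k'$ consecutive fault-free steps of a process $p$:*

*(a) if a worker hosted by $p$ holds a capsule at the outset, that capsule advances;*

*(b) a probe of $p$ in progress at the outset ends, as does any claim move that it commits;*

*(c) $p$ advances some capsule or starts a probe.*

*Proof.* A restart, the loop tests, a probe, and every move other than `run` take $O(1)$ steps. With Theorem 3.1(a), this gives (b).

For (a), after at most one other move the held capsule has retired or is being run. Within $k+1$ further steps the run makes a late step or commits. After a commit, at most one push is needed to retire the capsule.

For (c), first let any probe in progress end. A busy worker that holds nothing is in mode `pop` or `claim`, and after one move it holds a capsule or is idle. Thus within $O(1)$ steps either (a) applies or $p$ starts a probe. ∎

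Divide the rounds into consecutive *epochs*. An epoch ends with the first round by which more than $QP$ probes have started in it. At most $2QP$ probes start in an epoch. In a complete epoch some process starts more than $Q$ probes, so it yields in one round and is selected in a later one. Consequently, *every process that survives an epoch takes a step in it*. A *phase* consists of $2k'+1$ epochs.

**Lemma 3.4.** *Condition on the history at the start of a phase, and let $x$ be the lead of worker $v$. With probability at least $\gamma=4^{-k'}/2$, either $x$ advances during the phase or the phase is never completed.*

*Proof.* Draw the victims of the first $P$ probes of the phase in advance. With probability $1-(1-1/P)^P\ge1/2$, one of them is $v$. Call the first such probe *special*. We watch two sets of steps:

- the next $k'$ steps of the process that starts the special probe;
- the next $k'$ steps of the host of $x$, from the first moment in the phase at which $x$ is served.

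At most $2k'$ steps are watched, and whether a step is watched is determined before its coin is seen. Given the victims, all watched steps are therefore good with probability at least $(1-f)^{2k'}\ge4^{-k'}$. Suppose that both events occur and that the phase is completed.

The special probe starts in the first epoch. By Lemma 3.3(b), it and any resulting claim are over by the end of epoch $k'+1$. We show that $x$ has been served at some moment by then. Suppose not.

If $x$ began in the first full cell of $v$, then it has stayed there, since a successful pop or claim would have served it. The number of taken cells of $v$ has then not changed. By Theorem 3.1(b), the special probe reaches this cell, and its claim succeeds. This serves $x$, a contradiction.

Otherwise $v$ holds $x$, has no full cell, and has a dead host. Nobody has adopted $v$, since that would have served $x$. So $v$ still has no full cell, and the special probe adopts it. This is again a contradiction.

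Once $x$ is served, its host takes its $k'$ watched steps within $k'$ further epochs. By Lemma 3.3(a), $x$ advances. ∎

The depth $D^*$ can be correlated with the scheduler's progress. A maximal inequality lets us bound the number of phases despite this.

**Theorem 3.5.** *The scheduler takes $\mathbb E[S]=O(\mathbb E[W^*]+P\,\mathbb E[D^*])$ steps in expectation.*

*Proof.* Let $\Phi_0=1$. Let $\Phi_n$ be the value of $\Phi$ after phase $n$, or zero if that phase is not completed. By Lemmas 3.2 and 3.4, the conditional expectation of $\Phi_{n+1}$, given the history through phase $n$, is at most $(1-\epsilon)\Phi_n$, where $\epsilon=\gamma/6$.

Thus $(1-\epsilon)^{-n}\Phi_n$ is a nonnegative supermartingale starting at $1$. Its supremum $Z$ satisfies $\Pr[Z\ge z]\le1/z$ by Ville's maximal inequality, so $\mathbb E[\ln Z]\le1$.

If a capsule is pending after phase $n$, then $\Phi_n\ge4^{-D^*}$, and hence
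$$\epsilon n\le\ln Z+D^*\ln4.$$
The expected number of phases is therefore $O(\mathbb E[D^*])$. Each phase has $O(P)$ probes, so the expected number of probes is $O(P\,\mathbb E[D^*])$.

Now split the steps of each process into consecutive groups of $k'$, with their coins drawn in advance. Whether a group is started is independent of its own coins, which are all good with probability at least $2^{-k'}$. By Lemma 3.3(c), a completed group with good coins contains an advance or the start of a probe. At most $P$ groups are started and not completed. Therefore
$$\mathbb E[S]\le k'2^{k'}\bigl(\mathbb E[W^*]+\mathbb E[\text{number of probes}]+P\bigr),$$
which gives the bound. ∎

## 4 Restarting Capsules

We now apply the scheduler directly to a computation, so that an interrupted capsule is simply restarted. The first two lemmas will also be used for replication.

Let $\kappa\ge2$ be a constant such that a run of capsule $x$, including its commit and the logging introduced in Section 5, takes at most $\kappa c_x$ steps. Assign $\kappa C$ coins in advance to every possible run. Call the run *unlucky* if one of these coins is bad. Only unlucky runs can fault. Runs are unlucky independently, with probability $\rho=1-(1-f)^{\kappa C}$.

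**Lemma 4.1.** *We have $\rho\le1-2^{-\kappa}$, and there is an integer $m$, depending only on $\kappa$, with $\rho^m\le b^{-2}$.*

*Proof.* Since $(1-f)^C\ge1-1/b$, we have $\rho\le1-(1-1/b)^\kappa\le\min\{\kappa/b,\,1-2^{-\kappa}\}$. If $b\ge\kappa^2$, then $\rho\le b^{-1/2}$, and any $m\ge4$ suffices. Otherwise $b^{-2}\ge\kappa^{-4}$, and any $m\ge4\cdot2^\kappa\ln\kappa$ suffices. ∎

Delays with exponential tails cost only a constant factor in depth, because a DAG of depth $D$ has few paths. This is a standard union bound, in the following form.

**Lemma 4.2.** *Let $Y_x\ge0$ be independent variables, one per capsule, with $\mathbb E[2^{Y_x}]\le2$. Then $\mathbb E[\max_\pi\sum_{x\in\pi}Y_x]\le2D$, where $\pi$ ranges over the paths of the DAG.*

*Proof.* A path has at most $D$ capsules, so there are at most $2^D$ maximal paths. By Jensen's inequality,
$$2^{\mathbb E[\max_\pi\sum_{x\in\pi}Y_x]}\le\sum_{\pi\text{ maximal}}\ \prod_{x\in\pi}\mathbb E[2^{Y_x}]\le4^D.\qquad∎$$

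**Theorem 4.3.** *Consider a computation with work $W$, depth $D$ and maximum capsule work $C$, whose capsules are atomically idempotent. Let $f\le1/(2C)$, $b=1/(Cf)$ and $K=\min\{P,W/D,2^C\}$. In the model of Section 2, the scheduler of Figure 1 runs the computation in expected time*
$$O\left(\frac W{P_A}+D\,\frac P{P_A}\,(1+\log_bK)\right).$$

*Proof.* Correctness follows from Theorem 3.1(c) and atomic idempotence.

Let $N_x$ be the index of the first run of $x$ that is not unlucky. These variables are independent, and $x$ has charge $O(c_xN_x)$. Since $\mathbb E[N_x]\le2^\kappa$, we have $\mathbb E[W^*]=O(W)$.

Put $\lambda=1+\lfloor\log_bK\rfloor$ and $u=b^\lambda$, so that $u\ge\max\{2,K,\lambda\}$. Let $G_x=\lceil N_x/(m\lambda)\rceil-1$. The charge of $x$ is $O(\lambda c_x+\lambda c_xG_x)$, and Lemma 4.1 gives
$$\Pr[G_x\ge i]=\rho^{im\lambda}\le u^{-2i}.$$
The terms $\lambda c_x$ sum to at most $\lambda D$ on any path. For the other terms there are two cases.

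If $K=2^C$, then $\mathbb E[2^{CG_x}]\le\sum_{i\ge0}u^iu^{-2i}\le2$. Lemma 4.2 with $Y_x=CG_x$ bounds their expected largest path sum by $2\lambda D$.

Otherwise $K=\min\{P,W/D\}$, and we sum these terms over the whole DAG. Since $\mathbb E[\lambda G_x]\le2\lambda/u^2\le2/K$, the expected sum is at most $2W/K\le2(W/P+D)$.

In both cases $\mathbb E[D^*]=O(\lambda D+W/P)$, and Theorem 3.5 applies. ∎

## 5 Replicating Capsules

The remaining logarithm arises because the runs of a capsule take place one after another. For race-free computations we can make them in parallel. We do so by transforming the program, and leave the scheduler unchanged.

### 5.1 The Transformation

**Logged Runs.** Parallel copies of a capsule must not disturb one another. A *logged run* of $x$ executes $x$, but replaces each write by appending the address and the block to an initially empty log. At the end it records the successors that $x$ names. The log is allocated contiguously from a separate pool of the worker.

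A read must return the latest logged value of the block, if there is one. For this purpose each worker has a persistent index, with one word for each block that the computation can address. When block $\beta$ is logged, its index word is set to the position of the new entry. A read of $\beta$ uses the log exactly when this word points to an entry of the current log with address $\beta$.

If the run has written $\beta$, this test finds the latest value. If it has not, no entry has address $\beta$, and the test fails. So the index never needs initializing or clearing, as in [1, Exercise 2.12]. A logged run takes $O(c_x)$ steps and $O(1)$ extra blocks of ephemeral memory. If $O(C)$ spare ephemeral words are available, the logged addresses can be kept there and the index is unnecessary.

**Trials.** A *trial* of $x$ is a capsule with a private flag, cleared by the capsule that creates it. If the flag is set, the trial reports failure. Otherwise it sets the flag, makes a logged run of $x$, and reports the log. It reports by naming a successor whose closure contains the outcome. Thus the report and the reservation of the log's memory take effect in the same commit.

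A trial is deliberately not idempotent, since a fault can change its outcome to failure. At most one of its runs sets the flag. Every other run takes a constant number of steps, which we take to be at most $k$. Hence a trial always has charge $O(c_x)$. It can report failure only if its first run is unlucky.

**Stages.** Let $R=\log_b^*P$, and take $m$ from Lemma 4.1. We leave arrival capsules as they are, and replace every other capsule $x$ by the following *gadget*.

1. In stage $j=0,1,\dots,R-1$, fork $m\lceil t_j\rceil$ trials of $x$ through a balanced binary tree. Join all of them, passing a reported log up the tree whenever there is one. If a log reaches the root, go to step 3.
2. If all these stages fail, stage $R$ consists of one capsule that makes a logged run of $x$. It has no flag, and is restarted with an empty log until it completes.
3. Replay the selected log in order, using one short capsule to copy each block to its address. Then name the replacements of the successors recorded in the log.

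Each tree node uses $O(1)$ short capsules. At a join, the two sides write their outcomes to separate blocks before arriving, and the continuation reads both. The stage sizes are precomputed from $P$ and $b$.

**Lemma 5.1.** *If the computation is race free, then the transformed program has the same effect on its memory as a faultless execution.*

*Proof.* Apart from the arrivals at join words, only replays modify the computation's memory. The gadget of $x$ starts after the gadgets of its ancestors end, and it ends before those of its descendants start. No capsule unordered with $x$ writes a block that $x$ accesses.

It follows by induction over the execution that each logged run of $x$ reads the values that $x$ reads in a faultless execution. Every reported log therefore contains exactly the writes and successors of $x$.

All trials of a stage are joined before the replay begins, so none of them observes the replay. A replay capsule copies from a log that no longer changes, so repeating it is harmless. The gadget thus has the effect of one run of $x$. ∎

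### 5.2 Time Bounds

A stage with about $t_j$ trials will be reached with probability at most $t_j^{-2}$. This keeps the expected work linear. It also gives the height of the fork trees an exponential tail, which matters when $c_x$ is much smaller than that height.

**Theorem 5.2.** *Consider a race-free computation with work $W$, depth $D$ and maximum capsule work $C$. Let $f\le1/(2C)$, $b=1/(Cf)$ and $K=\min\{P,W/D,2^C\}$. In the model of Section 2, with ephemeral memories of size $M+O(B)$ and the persistent scratch space described above, the scheduler runs the transformed program in expected time*
$$O\left(\frac W{P_A}+D\,\frac P{P_A}\,\log_b^*K\right).$$
*The transformation needs to know only $P$ and $b$.*

*Proof.* Assign coins in advance to the runs of all possible trials and stage-$R$ capsules. Call stage $j$ of a gadget *exposed* if the first run of every trial in every earlier stage is unlucky. Only exposed stages are reached. Exposure depends only on the coins of that gadget. Lemma 4.1 gives, for $1\le j\le R$,
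$$\Pr[\text{stage }j\text{ is exposed}]\le\rho^{m\lceil t_{j-1}\rceil}\le b^{-2t_{j-1}}=t_j^{-2}.\tag{2}$$
The bound $t_j^{-2}$ also holds for $j=0$.

*Work.* Stage $j<R$ of the gadget of $x$ has total charge $O(t_jc_x)$. The charge of stage $R$ is $O(c_xN)$, where $N$ is the index of its first run that is not unlucky. This variable is independent of exposure and has mean at most $2^\kappa$. By (1) and (2), for every $0\le i\le R$,
$$\mathbb E[\text{total charge of stages }i,\dots,R]=O\Bigl(\sum_{j\ge i}c_x/t_j\Bigr)=O(c_x/t_i).\tag{3}$$
The replay has charge $O(c_x)$, and an arrival capsule has charge one. Taking $i=0$ gives $\mathbb E[W^*]=O(W)$.

*Depth.* Put $K'=\min\{P,W/D\}$, $r=\log_b^*K$ and $r'=\log_b^*K'$, so that $r\le r'\le R$.

We bound the contribution of stages $r',\dots,R$ to any path by their total charge over all gadgets. By (3), its expectation is $O(W/K')=O(W/P+D)$.

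A path through stage $j<r'$ visits one trial and $O(1+\log_2t_j)$ short capsules. Its charge in that stage is $O(c_x+\log_2t_j)$. If $r\le j<r'$, then $K\ne K'$, so $K=2^C$ and
$$c_x\le C\le\log_2t_r\le\log_2t_j.$$
Thus the term $c_x$ has to be counted only in the first $r$ stages.

Let $J_x$ be the last exposed stage below $R$, and put $Y_x=\log_2t_{J_x}$. For arrival capsules put $Y_x=0$. By (1), $\sum_{j\le J_x}\log_2t_j\le2Y_x$. The stages below $r'$ and the replay therefore contribute $O(rc_x+Y_x)$ to a path through the gadget of $x$.

The $Y_x$ are independent, and (1) and (2) give
$$\mathbb E[2^{Y_x}]\le\sum_{j\ge0}t_j\cdot t_j^{-2}\le2.$$
A path in the enabling tree of the transformed program passes through the gadgets along a path of the original DAG. Lemma 4.2 now yields
$$\mathbb E[D^*]=O(rD+W/P).$$
By Theorem 3.5, $\mathbb E[S]=O(W+rPD)$. ∎

The proof uses only $2\le b\le1/(Cf)$. If $C$ and $f$ are unknown, but $f\le1/(2C)$, we may take $b=2$. The factor on the depth is then $O(\log_2^*\min\{P,C\})$.

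## 6 Lower Bounds

For the lower bounds, all $P$ processes take one step in every round, so $P_A=P$. Every bad step is a soft fault.

A scheduler *does not split capsules* if it can complete a capsule only through a run with the following properties. The run starts after the capsule's predecessors are complete. It performs all of the capsule's transfers on one process, with no fault in between. Each step belongs to at most one run.

Such a scheduler may know the DAG and coordinate for free. It may also replicate, interleave and abandon runs. We call it *non-replicating* if, in addition, it never has two runs of one capsule in progress. The method of Theorem 5.2 does not split capsules. The schedulers of Theorem 4.3 and of [4] are non-replicating.

**The Computation.** Let $K_0=\min\{P,2^C\}$ and $g=\lceil P/K_0\rceil$. A *layer* forks $K_0$ *long* capsules through a balanced tree and then joins them. Each long capsule makes exactly $C$ transfers, on blocks of its own and without write-after-read conflicts. A *chain* is a sequence of $L$ layers, where $L\ge\log_2(2P)$. The computation forks $g$ chains and joins them.

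Assume that $C\ge c_0$, where the constant $c_0\ge6$ bounds the work of the capsules used to fork and join. Since $\log_2K_0\le C$ and $P\le gK_0\le2P$, we have $D=\Theta(LC)$ and $W=\Theta(PD)$.

**Theorem 6.1.** *Let $P\ge1$, $C\ge c_0$, $0<f\le1/(2C)$ and $b=1/(Cf)$. On the race-free computation above:*

*(a) every scheduler that does not split capsules has expected time $\Omega(D\log_b^*K_0)$;*

*(b) every non-replicating scheduler has expected time $\Omega(D(1+\log_bK_0))$.*

Since $K\le K_0$ and $W/P=\Theta(D)$, these bounds match Theorems 5.2 and 4.3.

*Proof.* Put $h=\lfloor C/3\rfloor$, so that $h\ge2$ and $h\ge C/5$. A run of a long capsule is *prepared* once it has made $h$ transfers. For each long capsule $x$ and each $n$, draw in advance the coins for the last $h$ transfers of the $n$th run of $x$ to become prepared. Call these its *tail coins*, and call the run *doomed* if one of them is bad. A doomed run cannot complete. Prepared runs are doomed independently, with probability
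$$\sigma=1-(1-f)^h\ge\frac{hf}2\ge\frac1{10b}\ge b^{-5}.$$

A layer *opens* at the end of the round in which the last long capsule of the previous layer completes. The first layer of a chain opens at time zero. The *duration* $\Delta$ of a layer is the number of further rounds until all its long capsules are complete. When a layer opens, each run of its long capsules has made at most one transfer. So none is prepared, and $\Delta\ge C-1$. The durations along a chain sum to at most $T$.

*Part (b).* Let $n=\lfloor\frac15\log_bK_0\rfloor$, so that $\sigma^n\ge1/K_0$. With probability at least $1-(1-1/K_0)^{K_0}\ge1/2$, some long capsule of a given layer has its first $n$ prepared runs doomed. That capsule needs $n+1$ prepared runs in sequence, so $\Delta\ge(n+1)(h-1)$. Summing along one chain proves (b).

*Part (a).* Let $r=\log_b^*K_0$. If $r<20$, the bound $T\ge L(C-1)$ suffices. Assume $r\ge20$, and put $j=\lfloor r/2\rfloor$ and $s=\lfloor r/5\rfloor$. Then
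$$t_j\ge2^j\ge11r,\qquad j+2s\le r-2,\qquad K_0>t_{r-1}\ge t_{r-2}^2.\tag{4}$$

Fix a layer, and let $A$ be the total number of prepared runs of its long capsules. We show that the layer must use either much time or many runs:
$$\Pr[\Delta\ge sh\ \text{ or }\ A>rK_0]\ge1/2.\tag{5}$$

Divide the time after the layer opens into windows of $h$ rounds. Let $N_i(x)$ be the number of runs of $x$ prepared by the end of window $i$, with $N_0(x)=0$. Let $U_i$ be the set of long capsules $x$ of the layer whose first $N_i(x)$ prepared runs are all doomed. No capsule in $U_i$ is complete at the end of window $i$.

A run that is unprepared at the start of a window has made fewer than $2h\le C-h$ transfers by its end. It has therefore used none of its tail coins. Condition on the history through window $i$, and on the tail coins of the runs prepared by the end of window $i-1$. This determines $U_{i-1}$ and all the numbers $N_i(x)$, and the other tail coins remain independent. Each $x\in U_{i-1}$ then belongs to $U_i$ independently, with probability at least $\sigma^{N_i(x)}$.

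Let $E_i$ be the event $|U_i|\ge K_0/t_{j+2i}$. The event $E_0$ always holds. Suppose that $1\le i\le s$, that $E_{i-1}$ holds, and that $\sum_xN_i(x)\le rK_0$. Write $y=t_{j+2i-2}$. At least half the capsules of $U_{i-1}$ have $N_i(x)\le2ry$. Hence the conditional mean of $|U_i|$ satisfies
$$\mu\ge\frac{K_0}{2y}\,b^{-10ry}.$$
By (1) and (4),
$$4y\,b^{10ry}\le b^{11ry}\le b^{y^2}\le t_{j+2i}.$$
It follows that $\mu\ge2K_0/t_{j+2i}\ge2t_{r-2}\ge2^{r-1}$. By the Chernoff bound, $E_i$ fails with conditional probability at most $e^{-\mu/8}\le\exp(-2^{r-4})$.

These probabilities sum to less than $1/2$ over the $s$ windows. So with probability at least $1/2$, either $A>rK_0$ or $E_s$ holds. In the latter case $U_s$ is nonempty and $\Delta\ge sh$. This proves (5).

By (5), every layer has $\mathbb E[\Delta/h+A/K_0]\ge s/2$. We sum this over all $gL$ layers. Their durations total at most $gT$. Each prepared run uses $h$ steps, so there are at most $PT/h\le gK_0T/h$ prepared runs. Therefore
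$$\frac{gLs}{2}\le\frac{2g\,\mathbb E[T]}h,$$
and $\mathbb E[T]\ge Lsh/4=\Omega(rD)$. ∎

## 7 Fault-Tolerant Algorithms

Section 7 of [4] gives race-free algorithms with the work, depth and capsule work listed below. Sorting assumes $M>B^2$, and matrix multiplication assumes $n^2>M$. For $f\le1/(2C)$, Theorem 5.2 runs each of them in expected time $O(W/P_A+\alpha DP/P_A)$, with $\alpha$ as shown. When $Cf$ is a constant, the corresponding factor in [4] is $\Theta(\log W)$.

| Problem | $W$ | $D$ | $C$ | $\alpha$ |
|---|---|---|---|---|
| Prefix sums | $O(n/B)$ | $O(\log n)$ | $O(1)$ | $1$ |
| Merging | $O(n/B)$ | $O(\log n)$ | $O(\log n)$ | $\log_2^*n$ |
| Sorting | $O((n/B)\log_Mn)$ | $O((M/B+\log n)\log_Mn)$ | $O(M/B)$ | $\log_2^*(M/B)$ |
| Matrix multiplication | $O(n^3/(B\sqrt M))$ | $O(M^{3/2}+\log^2n)$ | $O(M^{3/2})$ | $\log_2^*M$ |

## 8 Conclusion

For race-free computations with $f\le1/(2C)$, faults multiply the depth term of work stealing by at most $O(\log^*_{1/(Cf)}\min\{P,W/D,2^C\})$. This is optimal in the worst case among schedulers that do not split capsules. Without replication, the iterated logarithm becomes an ordinary logarithm, and that bound is also optimal.

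Two questions remain. Our lower bounds use parallelism $\Theta(P)$, and spare processors may allow a smaller factor when the parallelism is much lower. Also, the replication argument needs race freedom, so for general atomically idempotent capsules we have only Theorem 4.3.

## A Proof of the Correctness of the Scheduler

We prove the three parts of Theorem 3.1 in order, beginning with the relation between processes and workers.

**Lemma A.1.** *Theorem 3.1(a) holds.*

*Proof.* The word `host[v]` changes only through a CAM whose expected value is a dead process. A live process therefore keeps every worker that it hosts, and in particular `host[p]` equals $p$ while $p$ lives. The loop accesses a worker's record only if the process is its host.

An idle worker $w$ becomes busy only through a probe of process $w$. If $w$ has been adopted, that process is dead, so once idle the worker stays idle.

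Thus $p$ gains a busy worker only at the last step of one of its own probes. That step either makes worker $p$ busy or adopts worker `guest[p]`. Also, `guest[p]` changes only during a probe. By induction, the loop tests find the busy worker whenever there is one, and $p$ does not probe again until that worker is idle. ∎

The moves of each worker therefore form a single sequence. An interrupted move is repeated from the same record, by the same host or by a new one. We next check that this repetition is safe.

**Lemma A.2.** *Theorem 3.1(b) holds. Moreover, the CAM of a push, pop or claim succeeds at most once over all repetitions of the move. A completed push has had a successful CAM, and a completed pop or claim commits `run` exactly when its CAM has succeeded.*

*Proof.* We use induction over the execution, with one further invariant: the number of nonempty cells equals `bot`. The exceptions are that it equals `bot`$+1$ between a successful push CAM and its commit, and `bot`$-1$ between a successful pop CAM and its commit. Taken cells never change, and only the worker's own moves fill or empty its cells.

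The first CAM of a push finds the first empty cell and fills it. That cell stays nonempty until the commit, so repeated CAMs fail. Repeated writes to `job` store the same value.

The first CAM of a pop addresses the last nonempty cell. If it succeeds, the cell stays empty until the commit, and every repetition sees this. If it fails, the cell is permanently taken. In that case, as when `bot` is zero, the worker becomes idle with no full cells. It gains none in mode `idle` or `claim`.

The word `top` moves from $i$ to $i+1$ only after cell $i$ has been seen taken. Hence `top` $\le\tau$. When `claim(v,i)` is committed, `top[v]` $\ge i$, so all earlier cells are taken. A successful claim therefore extends the taken prefix by one cell and leaves $\tau\le$ `top` $+\,1$.

Finally, the probe that committed this claim saw the cell full. A later value `taken(w)` can thus come only from this claim of worker $w$. The value is permanent, so every repetition after a success detects it. ∎

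**Lemma A.3.** *Theorem 3.1(c) holds.*

*Proof.* Initially the root is the only pending capsule, and one worker holds it. A commit with at most one successor retires the held capsule and replaces it by that successor, if any. A successful push CAM retires the held capsule, places one child in a cell, and leaves the other held. A successful pop or claim CAM moves one capsule from a cell to a worker that held none. By Lemma A.2, each such event occurs at most once per move, and the commit of the move agrees with it.

The job read after a successful pop is the correct one, because the worker makes no push before committing. The job read after a successful claim is correct because a taken cell is never reused.

Faults and adoptions change no worker record and no cell. So every pending capsule has exactly one place, and a held capsule stays with its worker until it retires. Its runs are moves of that worker, and by Lemma A.1 they do not overlap. The first run that commits replaces the mode `run(x)`, after which the capsule is never run again. ∎

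Lemmas A.1, A.2 and A.3 together prove Theorem 3.1.
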